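# Debiased Graphon Learning: Near-Optimal Rates Without an Ordering-Error Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphon can be learned from unaligned graphs by ordering the nodes, pooling the edges and fitting a continuous function. For the SIGL estimator of this type, Azizpour, Zilberstein and Segarra bound the limiting mean squared error by $\varepsilon_{tr}+4L^2\tau^2$, where $\tau$ is the ordering error. We remove the ordering term for $\alpha$-Hölder graphons, $\alpha>1$, with separated rows. Given $M$ graphs with $n$ nodes and any ordering with $\tau\le1/3$, a debiased estimator attains error $O(1/(Mn)+n^{-\alpha})$ in time $O(Mn^2)$. If no ordering is given, the rate up to reflection is $1/(n\sqrt M)+n^{-\alpha}$. Both rates are minimax optimal when their first term dominates, and optimal up to a power of $\log(Mn)$ otherwise. For one graph with $N$ nodes, the optimal error $1/N$ is reached after reading $O(N^{1+1/\alpha})$ adjacency entries, and that many are necessary.

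## 1 INTRODUCTION

Network data often come as a collection of graphs with no nodes in common. A graphon (Lovász, 2012) describes such a collection by a single function $\omega$, which gives the probability of an edge in terms of the latent positions of its endpoints. Estimating $\omega$ is a regression problem whose covariates are hidden.

Scalable Implicit Graphon Learning (SIGL; Azizpour et al., 2025) estimates the positions with a graph neural network (GNN). It then pools the sorted adjacency matrices and fits an implicit neural representation (INR) $f_\theta$. Its main theoretical result states that, for $L$-Lipschitz $\omega$,
$$\lim_{n\to\infty}\mathbb E\|f_\theta-\omega\|^2\le\varepsilon_{tr}+4L^2\tau^2, \tag{1}$$
where $\varepsilon_{tr}$ is the fitting error and $\tau$ is the largest error in a position.

This bound gives no rate and does not control $\tau$. It also does not quantify the value of additional graphs. A graph with $n$ nodes locates them only to accuracy about $n^{-1/2}$, so the term $\tau^2$ stays at order $1/n$ or above however many graphs are observed.

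We pass this barrier by correcting for the errors in the positions. Each graph yields an estimate with variance $O(1/n)$ but squared bias only $O(n^{-\alpha})$, so averaging over graphs pays off. We modify all three steps of SIGL and assume more than Lipschitz continuity. Our contributions are the following.

1) We replace (1) by the finite-sample bound $C(1/(Mn)+n^{-\alpha})$, valid whenever $\tau\le1/3$, at the same quadratic cost per graph.

2) We dispense with the supplied ordering. In the worst case, $M$ is then replaced by $\sqrt M$.

3) We prove lower bounds for both settings, and show that Lipschitz continuity alone does not allow the term $L^2\tau^2$ to be removed.

4) For a single graph, we obtain a minimax optimal estimator whose running time is subquadratic and of optimal order.

**Related works.** For one graph and smoothness $\alpha\ge1$, least squares attains error $O(\log n/n)$ (Gao et al., 2015; Klopp et al., 2017). Chan and Airoldi (2014) give this rate for sorting and smoothing (SAS) when the degree function is strictly monotone. Janssen et al. (2026) reach nearly the rates of Gao et al. efficiently for a class of Robinson graphons.

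For several unaligned graphs, Sogan and Rebafka (2026) prove that joint sorting by degree (JGS) is consistent for fixed $M$ and monotone degrees. They observe numerically that its error levels off as $M$ grows. Ramezanpour et al. (2025) obtain cut-distance guarantees by matching motif densities. Sabanayagam et al. (2026) align graphs through low frequencies and prove spectral concentration properties of good orderings. To our knowledge, no earlier bound on the integrated squared error for unaligned graphs from a Hölder class falls below order $1/n$.

Our proofs borrow several ideas.

- Step 1 uses the dissimilarity of Zhang et al. (2017) and the nearest-neighbor estimate of row norms of Issartel (2021). Refining coarse positions on fresh data follows Giraud et al. (2023).
- Step 2 is a deconvolution kernel (Stefanski and Carroll, 1990) for Poisson counts.
- Step 3 adapts polynomial regression with replicated noisy covariates (Hausman et al., 1991; see also Delaigle et al., 2009).
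- The loss caused by an unknown orientation parallels multi-reference alignment (Bandeira et al., 2020).
- One lower bound uses local moment matching (Han et al., 2018), at a resolution known from binomial mixtures (Vinayak et al., 2019). The query lower bound is an active-regression argument in the spirit of Castro et al. (2005).

## 2 BACKGROUND

**Graphon.** A graphon is a symmetric measurable function $\omega:[0,1]^2\to[0,1]$. In a sample from $\omega$, the nodes have independent uniform positions $\eta_i\in[0,1]$. Given these, the entries $A_{ij}=A_{ji}$, $i<j$, are independent $\mathrm{Bernoulli}(\omega(\eta_i,\eta_j))$ variables. We write $\|\cdot\|$ for the $L^2$ norm.

**Smooth graphons with separated rows.** Fix $\alpha>1$ and let $r=\lceil\alpha\rceil-1$. The $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder seminorms of those of order $r$. As in Gao et al. (2015), we impose smoothness only on the triangle $\mathcal T=\{0\le y\le x\le1\}$, so a kink on the diagonal is allowed. The class $\mathcal W=\mathcal W(\alpha,L,\kappa)$, with $\kappa>0$, consists of the graphons satisfying
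$$\|\omega\|_{C^\alpha(\mathcal T)}\le L,\qquad \|\omega(x,\cdot)-\omega(x',\cdot)\|\ge\kappa|x-x'|\quad\text{for all }x,x'. \tag{2}$$
No monotonicity or low-rank structure is assumed. Constants $c,C>0$ depend only on $(\alpha,L,\kappa)$, which the estimator knows.

**Orderings and reflection.** A *supplied ordering* is any collection of estimates $\hat\eta_i$, such as the output of a GNN. It may depend on the data in any way. Its error is $\tau=\max|\hat\eta_i-\eta_i|$, taken over all nodes of all graphs.

The graphs alone cannot distinguish $\omega$ from $\omega^R(x,y)=\omega(1-x,1-y)$, which also belongs to $\mathcal W$. We therefore define
$$d_R(f,\omega)=\min\{\|f-\omega\|,\|f-\omega^R\|\},\qquad \Delta=\tfrac12\|\omega-\omega^R\|.$$

## 3 DEBIASED LEARNING OF GRAPHONS

Section 3.1 defines the estimator and Section 3.2 states its guarantees.

### 3.1 Learning a graphon from unaligned graphs

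**Problem 1.** Estimate $\omega\in\mathcal W$ from $M$ independent samples with $n\ge2$ nodes each.

Unequal sizes $n_t$ reduce to this case. For any $n$, cut the graphs into disjoint induced subgraphs with $n$ nodes, which gives $M=\sum_t\lfloor n_t/n\rfloor$ independent samples.

We apply three steps to each graph. Ties are broken by index, and quantities left undefined by an exceptional sample are set arbitrarily.

**Step 1: Coarse sorting.** Fix a small constant $\varepsilon$ with $\varepsilon^{-1/2}\in\mathbb N$, and let $\mathcal U=\varepsilon\mathbb Z\cap[0,1]$. Set aside a *pilot* $V=V_0\cup V_1\cup V_2$, made of three disjoint sets of $n_0=\lceil\sqrt n\rceil$ nodes. For $i\notin V_1$ and $a\in V_0\setminus\{i\}$, put
$$\hat\Gamma(i,a)=\frac1{n_0}\sum_{j\in V_1}A_{ij}A_{aj},\qquad i^*=\operatorname*{argmin}_{a\in V_0\setminus\{i\}}\ \max_{b\in V_0\setminus\{i,a\}}|\hat\Gamma(i,b)-\hat\Gamma(a,b)|.$$
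Form an auxiliary graph on $V_0$ by joining $a\neq b$ when
$$\hat\Gamma(a,a^*)+\hat\Gamma(b,b^*)-2\hat\Gamma(a,b)\le n^{-1/12}. \tag{3}$$
In this graph, let $a_1$ be a node farthest from the first node of $V_0$. Rank $V_0$ by graph distance from $a_1$. The *coarse position* $z_i$ is the point of $\mathcal U$ nearest to $\operatorname{rank}(i^*)/n_0$.

Next, for each $u\in\mathcal U$, we find a location whose edges distinguish the positions near $u$. Let $\bar A(u,v)$ be the edge density between $\{i\in V_2:|z_i-u|\le2\varepsilon\}$ and $\{j\in V_2:|z_j-v|\le2\varepsilon\}$. Pick $u'\in\mathcal U$ with $|u'-u|=\sqrt\varepsilon$. Among $v\in\mathcal U$ with $|v-u|\ge\delta_0:=\kappa^2/(8L^2)$, let $v(u)$ maximize the absolute value of
$$\frac{\bar A(u',v)-\bar A(u,v)}{u'-u}. \tag{4}$$
Let $\sigma(u)$ be the sign of (4) at $v(u)$.

**Step 2: Nearly unbiased positions.** Fix a dyadic resolution $h$ and put $m=h^{-2}$. A *block* consists of disjoint sets $B,B',J$ of unused nodes, of sizes $2m,2m,m$, together with independent $\mathrm{Poisson}(m)$ variables $\nu,\nu'$.

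Let $i$ be a node outside the block and the pilot. Write $u=z_i$ and $\sigma=\sigma(u)$. Let $D_i$ count the neighbors $l$ of $i$ that are among the first $\min(\nu,2m)$ nodes of $B$ and satisfy $|z_l-v(u)|\le2\varepsilon$. For $j\in J$, define $D'_j$ in the same way from $B'$ and $\nu'$, with the same $u$.

Let $\mathrm{sq}$ be the $2\pi$-periodic function equal to $1$ on $(0,\pi)$ and $0$ on $(-\pi,0)$, with Fourier coefficients $\widehat{\mathrm{sq}}(k)$. Fix a real, even, smooth function $\zeta$ that is supported in $[-1,1]$ and equals $1$ near $0$. If $|z_j-u|>4\varepsilon$, put $Z_{ij}=\mathbf 1\{z_j<u\}$. Otherwise put
$$Z_{ij}=\sum_{k\in\mathbb Z}\widehat{\mathrm{sq}}(k)\,\zeta(kh)\Big(1+\frac{\mathrm i\sigma k}m\Big)^{D_i}\Big(1-\frac{\mathrm i\sigma k}m\Big)^{D'_j}. \tag{5}$$
This real number estimates $\mathbf 1\{\eta_j<\eta_i\}$. The estimated position of $i$ is $Y_i=m^{-1}\sum_{j\in J}Z_{ij}$.

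**Step 3: Corrected pooling and fitting.** A *batch* consists of two sets $T,T'$ of $m$ unused nodes and $4r+2$ blocks, all disjoint. Half of the blocks give estimates $Y_i^0,\dots,Y_i^{2r}$ for each $i\in T$. The other half do the same for $T'$. Put
$$\ell=h^{2\alpha/(2\alpha+1)},\qquad \mathcal T_h=\{(x,y)\in\mathcal T:\min(y,x-y,1-x)\ge\ell\}.$$
A *cell* is a square of the grid of mesh $h$ that meets $\mathcal T_h$. For a cell with center $(x_0,y_0)$ and a large constant $\Lambda$, define
$$P_{i,a}=\mathbf 1\{|Y_i^0-x_0|\le\Lambda h\}\prod_{l=1}^a\frac{Y_i^l-x_0}h\qquad(i\in T,\ 0\le a\le2r).$$
Define $P'_{j,b}$ for $j\in T'$ likewise, with $y_0$ in place of $x_0$. The pooled statistics, indexed by pairs $(a,b)$ with $a+b\le r$, are
$$\hat H_{ab}=h^2\sum_{i\in T,\,j\in T'}A_{ij}P_{i,a}P'_{j,b},\qquad \hat G_{ab,a'b'}=h^2\sum_{i\in T,\,j\in T'}P_{i,a+a'}P'_{j,b+b'}.$$
A vector $\theta$ represents the polynomial $p_\theta(X,X')=\sum\theta_{ab}X^aX'^b$ in the variables $X=(x-x_0)/h$ and $X'=(y-y_0)/h$.

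A *sweep* at resolution $h$ turns a function $f$ on $\mathcal T$ into a new function $f^+$. On each cell, let $\theta_0$ represent the $L^2$ projection of $f$ onto these polynomials. Using $K$ new batches, shared by all cells, take the gradient steps
$$\theta_k=\theta_{k-1}+\gamma(\hat H_k-\hat G_k\theta_{k-1}),\qquad k=1,\dots,K, \tag{6}$$
where $\gamma$ and $K$ are constants. This gives a piecewise polynomial $g$ on $\mathcal T_h$. Set $f^+=\mathcal Eg$, where $\mathcal Eg=g$ on $\mathcal T_h$ and, at the other points $p\in\mathcal T$,
$$\mathcal Eg(p)=\sum_{q=1}^{r+1}(-1)^{q+1}\binom{r+1}q\,g\big(p+3q\ell(p_c-p)\big),\qquad p_c=(\tfrac23,\tfrac13). \tag{7}$$

A *run* starts from $f=0$ and makes one sweep at each dyadic $h\in[h_\star,\sqrt{h_\star}]$, from coarse to fine. Here $h_\star$ is the smallest dyadic number for which the run uses at most $n/4$ nodes. A sweep uses a constant multiple of $h^{-2}$ nodes, so $h_\star\asymp n^{-1/2}$. The output is extended to the square by symmetry.

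**Combining the graphs.** In graph $t$, make two runs $f_t,f_t'$ with the same pilot and disjoint batches.

(a) If an ordering is supplied, reflect $f_t$ when $\hat\eta_{a_1}>1/2$ in graph $t$. Then average over $t$.

(b) Otherwise, write $f_\pm=(f\pm f^R)/2$ and form
$$\hat\Theta=\frac1{2M}\sum_t\big(f_{t,-}\otimes f'_{t,-}+f'_{t,-}\otimes f_{t,-}\big).$$
Let $\hat g$ minimize $\|\hat\Theta-g\otimes g\|$, and return $\hat g+M^{-1}\sum_tf_{t,+}$.

In both cases we use at most $n^{2\alpha}$ graphs, clip the result to $[0,1]$ and call it $\hat f$.

**Complexity analysis.** We count arithmetic operations. Step 1 costs $O(n_0^2)=O(n)$ per node. A block costs $O(m^2)$, because the sum over $j$ of the last factor in (5) can be computed once for each pair $(u,k)$. Pooling costs $O(m^2)$, because each pair $(i,j)$ contributes to $O(1)$ cells. Projection and (6) cost $O(1)$ per cell. A run therefore costs $O(n^2)$, and the total is $O(Mn^2)$. Case (b) also solves one eigenvalue problem of dimension $O(n)$.

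| Method | Assumption | Squared error |
|---|---|---|
| SAS ($M=1$) | Lipschitz, monotone degrees | $O(\log n/n)$ |
| JGS | Lipschitz, monotone degrees | $o(1)$ for fixed $M$ |
| SIGL | Lipschitz | $\varepsilon_{tr}+4L^2\tau^2+o(1)$ |
| **This work, (a)** | (2) and $\tau\le1/3$ | $O(1/(Mn)+n^{-\alpha})$ |
| **This work, (b)** | (2) | $O(1/(n\sqrt M)+n^{-\alpha})$ in $d_R^2$ |

*Table 1: Guarantees for estimators that sort and pool.*

### 3.2 Error bounds and optimality

**Proposition 1 (MSE of the debiased estimator).** *Let $\omega\in\mathcal W$, $M\ge1$ and $n\ge2$.*

*(a) With a supplied ordering,*
$$\mathbb E\|\hat f-\omega\|^2\le C\Big(\frac1{Mn}+n^{-\alpha}\Big)+\mathbb P(\tau>1/3).$$

*(b) Without one,*
$$\mathbb E\,d_R(\hat f,\omega)^2\le C\Big(\frac1{Mn}+\min\Big\{\frac1{n\sqrt M},\frac1{Mn^2\Delta^2}\Big\}+n^{-\alpha}\Big).$$

The supplied ordering contributes only one bit per graph, namely its orientation. By (b), even that bit is unnecessary once $\Delta\ge n^{-1/2}$.

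The estimate $\hat f$ can be evaluated at any resolution, so no fitting error appears. If an INR is wanted, any $f_\theta$ with $\|f_\theta-\hat f\|^2\le\varepsilon_{tr}$ has risk at most $2\varepsilon_{tr}$ plus twice the bound above.

**Proposition 2 (Lower bounds).** *There is $L_0(\alpha)$ such that the following holds for $L\ge L_0(\alpha)$ and $\kappa\le1/8$. Put $k=\min\{n,\lceil\log(4Mn)\rceil\}$.*

*(a) Suppose that the supplied ordering is $\hat\eta_i=1/4$ if $\eta_i<1/2$ and $\hat\eta_i=3/4$ otherwise, so that $\tau\le1/4$. Every estimator $f$ satisfies*
$$\sup_{\omega\in\mathcal W}\mathbb E\|f-\omega\|^2\ge c\Big(\frac1{Mn}+(nk)^{-\alpha}\Big).$$

*(b) Every estimator $f$ that sees only the graphs satisfies*
$$\sup_{\omega\in\mathcal W}\mathbb E\,d_R(f,\omega)^2\ge c\Big(\frac1{n\sqrt M}+(nk)^{-\alpha}\Big).$$

The minimax rate is therefore $1/(Mn)$ in setting (a) for $M\le n^{\alpha-1}$, and $1/(n\sqrt M)$ in setting (b) for $M\le n^{2\alpha-2}$. For larger $M$, the upper and lower bounds differ by a factor of at most $Ck^\alpha$.

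Debiasing also allows most of a large adjacency matrix to be ignored.

**Proposition 3 (One large graph).** *Given one sample with $N$ nodes from $\omega\in\mathcal W$, an estimator with running time $O(N^{1+1/\alpha})$ attains $\mathbb E\,d_R^2\le C/N$.*

*For $L,\kappa$ as in Proposition 2, every estimator that reads at most $q\ge1$ adjacency entries, even adaptively, has worst-case risk at least $c(N^{-1}+q^{-\alpha/(\alpha+1)})$. Hence the risk and the running time are both of optimal order.*

Finally, a condition beyond the hypothesis of (1) is needed to remove $\tau$.

**Proposition 4 (Lipschitz continuity is not enough).** *Let $1/(2\tau_0)\in\mathbb N$ and $L\tau_0\le3/4$. For all $M,n$ and every estimator $f$, there are a graphon $\omega$ that is $L$-Lipschitz in each variable and a supplied ordering with $\tau\le\tau_0$ such that $\mathbb E\|f-\omega\|^2\ge L^2\tau_0^2/\pi^2$.*

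All proofs are in Appendix A.

## 4 EXAMPLES

**Monotone degrees.** Suppose that $\omega$ is $C^\alpha$ on $\mathcal T$ and that $x\mapsto\int\omega(x,y)\,dy$ has slope at least $\kappa$. The Cauchy–Schwarz inequality gives the separation in (2), and also $\Delta\ge\kappa/(2\sqrt3)$. The rate $1/(Mn)+n^{-\alpha}$ then holds with no supplied ordering. For $\alpha=2$ and $M=n$, it equals $n^{-2}$.

**Distance graphons.** Azizpour et al. (2025) report $|x-y|$ and $1-|x-y|$ as failure cases of SIGL. Both are linear on $\mathcal T$. For $t=|x-x'|$, the squared distance between their rows is $t^2(1-t)+t^3/3\ge t^2/3$. Thus they satisfy (2) for every $\alpha$, and Proposition 1 applies.

## 5 CONCLUSION

For smooth graphons with separated rows, the accuracy of the node ordering does not limit the accuracy of the estimate. Given their orientations, unaligned graphs reduce the error by the full factor $M$ until it reaches $n^{-\alpha}$.

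The results have limitations. We do not close the logarithmic gap for large $M$, and the class excludes block models and sparse graphs. The estimator needs $(\alpha,L,\kappa)$, and sample splitting makes its constants large. We have not tested it numerically.

# Supplementary Materials

## A Error analysis

### A.1 Definitions

- In the upper bounds we assume that $n$ exceeds a constant. Smaller $n$ are covered by enlarging $C$.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-n^c}$. Polynomially many such events hold simultaneously w.o.p.
- We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|$ for the Euclidean norm. Constants $C_p$ may also depend on $p$.
- We put $\omega_x=\omega(x,\cdot)$ and $\Gamma(x,y)=\langle\omega_x,\omega_y\rangle$. Both $\omega$ and $\Gamma$ are $L$-Lipschitz in each variable.

We use two elementary facts. First, for $m=h^{-2}$ independent uniform variables $\eta_j$ and any $x$,
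$$\Big\|h\sum_{j=1}^m(1+|\eta_j-x|/h)^{-2}\Big\|_p\le C_p. \tag{A.1}$$
Indeed, this is a sum of independent $[0,1]$-valued terms with total mean at most $2$, so its exponential has mean at most $e^{2(e-1)}$.

Second, for real $L^2$ functions $f,g$,
$$\|f-g\|\,\|f+g\|\le\sqrt2\,\|f\otimes f-g\otimes g\|. \tag{A.2}$$
With $a=f-g$ and $b=f+g$, the tensor on the right is $(a\otimes b+b\otimes a)/2$. Its squared norm is $(\|a\|^2\|b\|^2+\langle a,b\rangle^2)/2$.

### A.2 Auxiliary lemmas

If $\eta_{a_1}>1/2$, replace $(\omega,\eta)$ by $(\omega^R,1-\eta)$. This choice depends only on the pilot. The lemmas are stated in the resulting orientation.

**Lemma 1 (Accuracy of the pilot).** *Let $\varepsilon$ be a sufficiently small constant, and let the graph have at most $n^\alpha$ nodes. Then w.o.p. $\eta_{a_1}\le Cn^{-1/24}$, and $|z_i-\eta_i|\le\varepsilon$ for all $i\notin V_1$. Moreover, w.o.p., for every $u\in\mathcal U$ and $x,y\in[0,1]$,*
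$$\sigma(u)\,\partial_x\omega(x,y)\ge\kappa/2\qquad\text{if }|x-u|\le5\varepsilon,\ |y-v(u)|\le3\varepsilon. \tag{A.3}$$
*This rectangle does not meet the diagonal.*

*Proof.* Put $\lambda=n^{-1/6}$ and $\delta=n^{-1/24}$. By Hoeffding's inequality, w.o.p. every $\hat\Gamma(i,a)$ is within $\lambda$ of $\Gamma(\eta_i,\eta_a)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.o.p. the empirical distribution function of the positions in $V_0$ is within $\lambda$ of the uniform one. Every subinterval of $[0,1]$ of length $3\lambda$ then contains at least three of these positions.

It follows that the minimum defining $i^*$ is at most $C\lambda$. Hence
$$\sup_y|\Gamma(\eta_i,y)-\Gamma(\eta_{i^*},y)|\le C\lambda.$$
Taking $y=\eta_i$ and $y=\eta_{i^*}$ and subtracting gives $\|\omega_{\eta_i}-\omega_{\eta_{i^*}}\|^2\le C\lambda$. By (2), $|\eta_i-\eta_{i^*}|\le C\sqrt\lambda$.

The same display shows that the left side of (3) is $\|\omega_{\eta_a}-\omega_{\eta_b}\|^2+O(\lambda)$. Since $\lambda=o(\delta^2)$, pairs with $|\eta_a-\eta_b|\le c\delta$ are joined, and joined pairs have $|\eta_a-\eta_b|\le C\delta$. The distance $\mathrm d$ in the auxiliary graph therefore satisfies
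$$c|\eta_a-\eta_b|/\delta\le\mathrm d(a,b)\le C(1+|\eta_a-\eta_b|/\delta).$$

Suppose that $\eta_b$ lies within $K_0\delta$ of the interval between $\eta_a$ and $\eta_e$. A shortest path from $a$ to $e$ visits a position within $(K_0+C)\delta$ of $\eta_b$, so
$$\mathrm d(a,e)\ge\mathrm d(a,b)+\mathrm d(b,e)-C(K_0+1).$$
Thus $\mathrm d(a,e)>\mathrm d(a,b)$ whenever, in addition, $|\eta_e-\eta_b|\ge C'(K_0+1)\delta$.

With $K_0=0$, this shows that a node farthest from a given node lies within $C\delta$ of $0$ or $1$. So $\eta_{a_1}\le C\delta$. With $a=a_1$ and $K_0=C$, it shows that $e$ is ranked after $b$ whenever $\eta_e\ge\eta_b+C''\delta$. All normalized ranks are therefore within $C\delta$ of the true positions, and $|z_i-\eta_i|\le\varepsilon/2+C\delta\le\varepsilon$.

For (A.3), take $\varepsilon\le1/25$ with $\sqrt\varepsilon+8\varepsilon<\delta_0$. The two sets defining each density in (4) are disjoint, and w.o.p. each has at least $\varepsilon n_0/2$ nodes. The edges inside $V_2$ were not used to define these sets. By Hoeffding's inequality, w.o.p. each density is within $7L\varepsilon$ of the corresponding value of $\omega$.

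The region $|y-u|<2\delta_0$ contributes at most $4\delta_0L^2\varepsilon=\kappa^2\varepsilon/2$ to $\|\omega_{u'}-\omega_u\|^2$, which is at least $\kappa^2\varepsilon$. So some $y$ outside this region has $|\omega(u',y)-\omega(u,y)|\ge\kappa\sqrt{\varepsilon/2}$. Rounding $y$ to the grid shows that the maximal absolute value of (4) is at least $\kappa/\sqrt2-16L\sqrt\varepsilon$.

By the mean value theorem, (4) at $v(u)$ differs from $\partial_x\omega$ on the rectangle by $O(L\varepsilon^{\min(\alpha-1,1)/2})$, with an absolute implied constant. This proves (A.3) for small $\varepsilon$. ∎

**The idealized model.** Condition on the positions in $V$ and the edges inside $V$. For $i\notin V$, the label $z_i$ then depends only on the edges from $i$ to $V_1$. The pairs $(\eta_i,z_i)$, $i\notin V$, are thus i.i.d., with $\eta_i$ uniform. Given these pairs, the edges outside $V$ are independent with their original probabilities.

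For the analysis we make three changes, each of which preserves this structure.

1. If $|z_i-\eta_i|>\varepsilon$, replace $z_i$ by the grid point nearest to $\eta_i$.
2. If (A.3) fails, replace $(v,\sigma)$ by a choice satisfying it. One is obtained by using $\omega$ in place of $\bar A$ in (4).
3. Extend each $B$ and $B'$ by infinitely many fictitious nodes with the same law, and do not truncate $\nu,\nu'$.

Every block has $m\ge c\sqrt n$, and $\mathbb P(\nu>2m)\le e^{-m/3}$. Together with Lemma 1, this shows that w.o.p. these changes alter no run in any graph used. Lemmas 2–4 concern the idealized model, conditionally on the pilot. Their constants do not depend on the pilot.

**Lemma 2 (Bias and moments of the positions).** *Conditionally on $(\eta_i,z_i)$, we have $\|Y_i-\eta_i\|_p\le C_ph$ for all $p<\infty$. If $\eta_i\in[\ell/4,1-\ell/4]$, then also $|\mathbb EY_i-\eta_i|\le Ch^\alpha$.*

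*Proof.* Write $x=\eta_i$ and $u=z_i$. Define
$$\chi(y)=\mathbb P(|z-v(u)|\le2\varepsilon\mid\eta=y),\qquad s(\cdot)=\sigma\int\omega(\cdot,y)\chi(y)\,dy.$$
The function $\chi$ equals $1$ within distance $\varepsilon$ of $v(u)$ and vanishes beyond distance $3\varepsilon$. On $I=[u-5\varepsilon,u+5\varepsilon]\cap[0,1]$, the function $s$ therefore has bounded $C^\alpha$ norm, and $s'\ge\kappa\varepsilon/2$ by (A.3).

If $|z_j-u|>4\varepsilon$, then $Z_{ij}=\mathbf 1\{\eta_j<x\}$ exactly. Otherwise $\eta_j\in I$, and $t_*=s(x)-s(\eta_j)$ almost surely satisfies
$$c|x-\eta_j|\le|t_*|\le1,\qquad \mathrm{sq}(t_*)=\mathbf 1\{\eta_j<x\}.$$
By Poisson thinning, given $(\eta_j,z_j)$, the counts $D_i,D'_j$ are independent Poisson variables with means $m|s(x)|$ and $m|s(\eta_j)|$.

For a smooth $g$ supported in $[-1,1]$, let $\check g(w)=(2\pi)^{-1}\int g(\xi)e^{\mathrm i\xi w}d\xi$. Comparing Fourier coefficients gives
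$$\sum_k\widehat{\mathrm{sq}}(k)g(kh)e^{\mathrm ikt}=\int\check g(w)\,\mathrm{sq}(t-hw)\,dw. \tag{A.4}$$

*Moments.* The sum (5) is the left side of (A.4) with $t=\sigma(D_i-D'_j)/m$ and
$$g(\xi)=\zeta(\xi)\exp\Big\{D_i\big[\log(1+\mathrm i\sigma h\xi)-\mathrm i\sigma h\xi\big]+D'_j\big[\log(1-\mathrm i\sigma h\xi)+\mathrm i\sigma h\xi\big]\Big\}.$$
We have $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. So the exponential factor is analytic on the disc $|\xi|\le2$ and bounded there by $E=e^{4(D_i+D'_j)/m}$. Cauchy's estimates and four integrations by parts give $|\check g(w)|\le CE(1+|w|)^{-4}$. Also $\int\check g=g(0)=1$.

The function $\mathrm{sq}$ is constant on the open interval of radius $|t_*|$ around $t_*$. Therefore
$$\begin{aligned}|Z_{ij}-\mathbf 1\{\eta_j<x\}|&\le\int|\check g(w)|\,\mathbf 1\{|t-t_*|+h|w|\ge|t_*|\}\,dw\\&\le CE\,\frac{(1+|t-t_*|/h)^2}{(1+|t_*|/h)^2}.\end{aligned}$$
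The Poisson means are at most $m=h^{-2}$, so $E$ and $|t-t_*|/h$ have bounded moments of every order. Given all pairs $(\eta_j,z_j)$, $j\in J$, the left side thus has $L^p$ norm at most $C_p(1+|\eta_j-x|/h)^{-2}$.

The conditional Minkowski inequality and (A.1) show that $Y_i$ is within $C_ph$ of $m^{-1}\sum_j\mathbf 1\{\eta_j<x\}$ in $L^p$. This binomial average is within $C_ph$ of $x$ in $L^p$.

*Bias.* A Poisson variable $D$ with mean $\mu$ satisfies $\mathbb E(1+z)^D=e^{\mu z}$. Hence the mean of (5), given $(\eta_j,z_j)$, is (A.4) with $g=\zeta$ and $t=t_*$. Put
$$\Psi(w)=\int_{-\infty}^w\check\zeta-\mathbf 1\{w>0\}.$$
Since $\check\zeta$ is a Schwartz function, this mean equals $\mathbf 1\{\eta_j<x\}+\Psi(t_*/h)+O(h^\alpha)$. The function $\Psi$ decays faster than any power. Because $\zeta$ is constant near $0$,
$$\int w^a\Psi(w)\,dw=-\frac1{a+1}\int w^{a+1}\check\zeta(w)\,dw=0\qquad(a=0,1,\dots).$$

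As $\ell/h$ is a positive power of $1/h$, the positions with $|\eta_j-x|>\ell/4$ contribute $O(h^\alpha)$ to the bias. The remaining positions all have $|z_j-u|\le4\varepsilon$. Up to $O(h^\alpha)$, the bias is therefore
$$\int_{x-\ell/4}^{x+\ell/4}\Psi\Big(\frac{s(x)-s(y)}h\Big)dy=h\int\Psi(w)\,(s^{-1})'(s(x)-hw)\,dw,$$
where the last integral runs over an interval containing $[-c\ell/h,c\ell/h]$.

The function $(s^{-1})'$ has bounded $C^{\alpha-1}$ norm on $s(I)$. Expand it at $s(x)$ to order $r-1$. The polynomial part integrates to zero, apart from tails of size $O(h^\alpha)$. The remainder contributes at most $Ch\int|\Psi(w)||hw|^{\alpha-1}dw\le Ch^\alpha$. ∎

**Lemma 3 (Bounds on the pooled statistics).** *Fix a cell. Let $p_\beta$ be the Taylor polynomial of $\omega$ of order $r$ at its center, and put $R=\hat H-\hat G\beta$. Then*
$$\mathbb E\hat G\succeq cI,\qquad \mathbb E|\hat G|^2\le C,\qquad |\mathbb ER|\le Ch^\alpha,\qquad \mathbb E|R|^2\le Ch^2.$$

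*Proof.* For $i\in T$, put
$$X_i=\frac{\eta_i-x_0}h,\qquad \tilde X_i=\frac{\mathbb E[Y_i^0\mid\eta_i,z_i]-x_0}h,\qquad \pi_i=\mathbb P(|Y_i^0-x_0|\le\Lambda h\mid\eta_i,z_i).$$
Primes denote the same quantities for $T'$. Given $(\eta_i,z_i)$, the variables $Y_i^l$ are i.i.d. Lemma 2 and Markov's inequality give, for all $p,q\geq 1$,
$$\mathbb E[P_{i,a}\mid\eta_i,z_i]=\pi_i\tilde X_i^a,\qquad \mathbb E\big[|P_{i,a}|^p\mid\eta_i,z_i\big]^{1/p}\le C_{p,q}(1+|X_i|)^{-q}. \tag{A.5}$$
By Lemma 2, $|\tilde X_i-X_i|$ is always at most $C$, and is at most $Ch^{\alpha-1}$ when $|\eta_i-x_0|\le\ell/4$. We fix $\Lambda$ so large that $\pi_i\ge1/2$ when $|X_i|\le1$.

*The matrix.* For any vector $\theta$ and any fixed $i\in T$, $j\in T'$,
$$\theta^\top\mathbb E\hat G\,\theta=h^{-2}\,\mathbb E\big[\pi_i\pi_j'\,p_\theta(\tilde X_i,\tilde X_j')^2\big]\ge\frac14\int_{[-1,1]^2}\big(|p_\theta|-Ch^{\alpha-1}|\theta|\big)_+^2\ge c|\theta|^2.$$
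Let $S_a=h\sum_{i\in T}(1+|X_i|)|P_{i,a}|$. The conditional Minkowski inequality, (A.5) and (A.1) give $\|S_a\|_2\le C$. The variables $S_a$ and $S'_b$ are independent, and each entry of $\hat G$ is bounded by such a product. Hence $\mathbb E|\hat G|^2\le C$.

*The mean of $R$.* Given the positions and labels of $i$ and $j$, the edge $A_{ij}$, the estimates for $i$ and the estimates for $j$ are independent. Thus
$$\mathbb ER_{ab}=h^{-2}\,\mathbb E\Big[\pi_i\pi'_j\tilde X_i^a\tilde X_j'^b\big(\omega(\eta_i,\eta_j)-p_\beta(\tilde X_i,\tilde X'_j)\big)\Big].$$
The box $|\eta_i-x_0|,|\eta_j-y_0|\le\ell/4$ lies in $\mathcal T$. On it, Taylor's theorem gives
$$|\omega(\eta_i,\eta_j)-p_\beta(X_i,X'_j)|\le Ch^\alpha(|X_i|+|X'_j|)^\alpha.$$
All coefficients of $p_\beta$ other than $\beta_{00}$ are $O(h)$. So on this box, replacing $(X_i,X_j')$ by $(\tilde X_i,\tilde X'_j)$ changes $p_\beta$ by at most $Ch\cdot h^{\alpha-1}(1+|X_i|+|X'_j|)^r$.

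The pair $(X_i,X'_j)$ has density at most $h^2$, and $\pi_i\pi'_j$ decays faster than any power by (A.5). The box therefore contributes $O(h^\alpha)$. So does its complement, on which $|X_i|+|X'_j|\ge\ell/(4h)$.

*The second moment of $R$.* With $\omega_{ij}=\omega(\eta_i,\eta_j)$,
$$R_{ab}=h^2\sum_{i,j}(A_{ij}-\omega_{ij})P_{i,a}P'_{j,b}+h^2\sum_{i,j}(\omega_{ij}-\beta_{00})P_{i,a}P'_{j,b}-\sum_{(a',b')\ne(0,0)}\hat G_{ab,a'b'}\beta_{a'b'}.$$
Condition on everything except the edges between $T$ and $T'$. The terms of the first sum are then independent and centered. So its second moment is at most $h^4m^2\,\mathbb EP_{i,a}^2\,\mathbb EP_{j,b}'^2$, which is at most $Ch^2$ by (A.5). The second sum is at most $LhS_aS'_b$ in absolute value, and the third is at most $Ch|\hat G|$. ∎

**Lemma 4 (Bias and MSE of one run).** *For suitable constants $\gamma$ and $K$, the output $f$ of a run satisfies*
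$$\|\mathbb Ef-\omega\|\le Cn^{-\alpha/2},\qquad \mathbb E\|f-\omega\|^2\le C/n.$$

*Proof.* Consider one sweep, with input $f$. On a cell, $e_k=\theta_k-\beta$ satisfies
$$e_k=(I-\gamma\hat G_k)e_{k-1}+\gamma R_k,$$
and batch $k$ is independent of $e_{k-1}$. By Lemma 3, for each fixed vector $e$,
$$\mathbb E|(I-\gamma\hat G_k)e|^2\le(1-2c\gamma+C\gamma^2)|e|^2.$$
Choose $\gamma$ so that this factor is at most $\gamma_0^2$ for a constant $\gamma_0\in(0,1)$. By Jensen's inequality, $I-\gamma\mathbb E\hat G_k$ has operator norm at most $\gamma_0$. Iterating gives
$$|\mathbb Ee_K|\le\gamma_0^K|\mathbb Ee_0|+Ch^\alpha,\qquad \|e_K\|_2\le\gamma_0^K\|e_0\|_2+Ch. \tag{A.6}$$

On a cell, the $L^2$ norm of $p_\theta$ is comparable to $h|\theta|$, and $|p_\beta-\omega|\le Ch^\alpha$. Hence
$$\sum_{\rm cells}h^2|e_0|^2\le C\big(\|f-\omega\|^2+h^{2\alpha}\big),\qquad \|g-\omega\|^2_{L^2(\mathcal T_h)}\le C\Big(\sum_{\rm cells}h^2|e_K|^2+h^{2\alpha}\Big).$$
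By linearity, the same inequalities hold when $e_0,e_K,f,g$ are replaced by their means.

Each map $p\mapsto p+3q\ell(p_c-p)$ in (7) sends $\mathcal T$ into $\mathcal T_h$ and has Jacobian at least $1/4$. So $\mathcal E:L^2(\mathcal T_h)\to L^2(\mathcal T)$ is linear with norm at most $C$. The function $\omega-\mathcal E\omega$ vanishes outside a strip of area $O(\ell)$. On the strip it is a finite difference of order $r+1$ with step $O(\ell)$, so it is $O(\ell^\alpha)$. Thus
$$\|\omega-\mathcal E\omega\|^2\le C\ell^{2\alpha+1}=Ch^{2\alpha}.$$

None of these constants depends on $K$. Combining the last estimates with (A.6) and taking $K$ large gives
$$\begin{aligned}\|\mathbb Ef^+-\omega\|&\le4^{-\alpha}\|\mathbb Ef-\omega\|+Ch^\alpha,\\ (\mathbb E\|f^+-\omega\|^2)^{1/2}&\le4^{-\alpha}(\mathbb E\|f-\omega\|^2)^{1/2}+Ch.\end{aligned}$$
A run makes at least $\frac12\log_2(1/h_\star)$ sweeps, and its initial error is at most $1$. Its final bias is therefore at most
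$$h_\star^\alpha+C\sum_{j\ge0}4^{-j\alpha}(2^jh_\star)^\alpha\le Ch_\star^\alpha.$$
In the same way, its root mean squared error is at most $Ch_\star$. Finally, $h_\star\asymp n^{-1/2}$. ∎

### A.3 Proof of Proposition 1

We may assume $M\le n^{2\alpha}$, since at $M=\lfloor n^{2\alpha}\rfloor$ all terms involving $M$ are already $O(n^{-\alpha})$. Clipping increases neither loss and bounds both by $1$. It therefore suffices to bound the unclipped estimator in the idealized model, at an extra cost of $Ce^{-n^c}$. Condition on all pilots. The runs are then independent.

**(a)** Suppose that $\tau\le1/3$ and that the conclusion of Lemma 1 holds. Then $\hat\eta_{a_1}>1/2$ exactly when the original position $\eta_{a_1}$ exceeds $1/2$. So, outside an event of unconditional probability at most $\mathbb P(\tau>1/3)+Ce^{-n^c}$, the estimator equals the average of the correctly oriented runs. That average does not involve $\hat\eta$. By Lemma 4, its squared bias is at most $Cn^{-\alpha}$ and its variance is at most $C/(Mn)$.

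**(b)** Put $\rho^2=n^{-\alpha}+1/(Mn)$ and $\vartheta=1/(n\sqrt M)$. Reflection fixes $\omega_+$ and changes the sign of $\omega_-$, and $\|\omega_-\|=\Delta$. As in (a),
$$\mathbb E\Big\|M^{-1}\sum_tf_{t,+}-\omega_+\Big\|^2\le C\rho^2.$$
It remains to bound $e=\min_\pm\|\hat g\pm\omega_-\|$.

The functions $f_{t,-}$ and $f'_{t,-}$ are i.i.d. Their mean $\mu_t$ is within $Cn^{-\alpha/2}$ of $\omega_-$ or of $-\omega_-$, and their variance $v_t$ is at most $C/n$. The mean $\mu_t\otimes\mu_t$ of their tensor product is thus within $C(\Delta n^{-\alpha/2}+n^{-\alpha})$ of $\omega_-\otimes\omega_-$. The variance of the tensor product is
$$2\|\mu_t\|^2v_t+v_t^2\le C(\Delta^2/n+n^{-2}).$$
Hence $\Xi=\|\hat\Theta-\omega_-\otimes\omega_-\|$ satisfies
$$\mathbb E\,\Xi^2\le C(\Delta^2\rho^2+\rho^4+\vartheta^2).$$

By the choice of $\hat g$, we have $\|\hat g\otimes\hat g-\omega_-\otimes\omega_-\|\le2\Xi$. The larger of the two norms $\|\hat g\pm\omega_-\|$ is at least $\max(e,\Delta)$. So (A.2) gives $e\max(e,\Delta)\le2\sqrt2\,\Xi$.

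If $\Delta^2>\rho^2+\vartheta$, then $\mathbb Ee^2\le8\,\mathbb E\Xi^2/\Delta^2\le C(\rho^2+\vartheta^2/\Delta^2)$, and $\vartheta^2/\Delta^2\le\vartheta$.

If $\Delta^2\le\rho^2+\vartheta$, then $\mathbb Ee^2\le C\,\mathbb E\Xi\le C(\rho^2+\vartheta)$. In this case either $\vartheta\le\rho^2$, or $\Delta^2\le2\vartheta$ and hence $\vartheta\le2\vartheta^2/\Delta^2$.

In all cases $\mathbb Ee^2\le C(\rho^2+\min\{\vartheta,\vartheta^2/\Delta^2\})$, which proves (b). ∎

### A.4 Proof of Proposition 2

Let $W(s,t)=\frac12+(s-\frac12)(t-\frac12)$. It takes values in $[\frac14,\frac34]$ and satisfies $W^R=W$. For a smooth $\psi$ supported in $(0,1)$ with $\|\psi\|_{C^\alpha}\le1/2$, put
$$Q=(\mathrm{id}+\psi)^{-1},\qquad \omega_\psi(x,y)=W(Q(x),Q(y)).$$
The $C^\alpha$ norm of $\omega_\psi$ is at most a constant $L_0(\alpha)$. Also $Q'\ge2/3$ and $\|Q-\frac12\|^2\ge1/24$, so the separation in (2) holds with $\kappa=1/8$. Thus $\omega_\psi\in\mathcal W$.

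Sampling from $\omega_\psi$ amounts to drawing *types* $s_i=Q(\eta_i)$ with density $1+\psi'$ and joining them according to $W$. If $\psi$ is supported in $(0,1/2)$, the supplied ordering in (a) reveals only whether $s_i<1/2$.

We have $\|Q-\mathrm{id}\|^2=\int\psi^2(1+\psi')=\|\psi\|^2$. The function $Q+\mathrm{id}-1$ has slope at least $1$, and hence norm at least $1/\sqrt{12}$. By (A.2),
$$d_R(\omega_\psi,W)=\|\omega_\psi-W\|\ge\|\psi\|/5.$$
Suppose that the laws of the data under $\omega_\psi$ and $W$ are within total variation $1/2$. Le Cam's two-point argument then gives worst-case risk at least $c\|\psi\|^2$ for either loss. We make three choices of $\psi$.

**The term $1/(Mn)$ in (a).** Take $\psi=a\phi$, where $\phi$ is a fixed nonzero bump supported in $(0,1/2)$. The $\chi^2$ divergence between the laws of all the types is $(1+a^2\|\phi'\|^2)^{Mn}-1$. This is at most $1$ for $a^2=c/(Mn)$, so the total variation is at most $1/2$.

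**The term $1/(n\sqrt M)$ in (b).** Take $\psi=a\phi$, where now $\phi(1-s)=\phi(s)$. Reflection exchanges the densities $1\pm a\phi'$ and preserves $W$. So one graph has the same law as if its types came from the mixture
$$\tfrac12(1+a\phi')^{\otimes n}+\tfrac12(1-a\phi')^{\otimes n}.$$
Put $b=a^2\|\phi'\|^2\le1$. The squared $L^2$ norm of this density is
$$\tfrac12\big[(1+b)^n+(1-b)^n\big]\le\cosh(nb)\le e^{n^2b^2/2}.$$
For $M$ graphs, the $\chi^2$ divergence is at most $e^{Mn^2b^2/2}-1$. This is at most $1$ for $a^2=c/(n\sqrt M)$.

**The term $(nk)^{-\alpha}$ in both parts.** Put $\varrho=\sqrt{k/n}\le1$. Divide $[0,1/2]$ into $\lceil5/\varrho\rceil$ equal intervals. Divide each of them into $2k$ equal pieces, of length $b\asymp(nk)^{-1/2}$. On each piece place a rescaled copy of a fixed smooth bump, of height $cb^\alpha$, multiplied by a coefficient in $[-1,1]$. The sum $\psi$ has $\|\psi\|_{C^\alpha}\le1/2$ if $c$ is small.

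On each interval, require $\psi$ to be orthogonal to all polynomials of degree less than $k$. These are $k$ homogeneous linear constraints on $2k$ coefficients. At an extreme point of the feasible set, at least $k$ coefficients equal $\pm1$. Choosing such a point on every interval gives $\|\psi\|^2\ge c(nk)^{-\alpha}$. By integration by parts, $\psi'$ is orthogonal on each interval to all polynomials of degree at most $k$.

Change the type densities of the $Mn$ nodes from $1$ to $1+\psi'$, one node at a time. Given the other types $t_j$ in its graph, a node of type $s$ has edge pattern $e\in\{0,1\}^{n-1}$ with probability
$$p_e(s)=\prod_jW(s,t_j)^{e_j}(1-W(s,t_j))^{1-e_j}.$$
The supplied ordering is constant on the support of $\psi$. So one change costs at most $\sup_{(t_j)}\sum_e|\int\psi'p_e|$ in total variation. If $k=n$, this is zero, because $p_e$ has degree at most $n-1$.

Suppose that $k<n$. For $w\in[\frac14,\frac34]$ and $z\in\mathbb C$, the Cauchy–Schwarz inequality gives
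$$|w+z|+|1-w-z|\le\Big(\frac{|w+z|^2}w+\frac{|1-w-z|^2}{1-w}\Big)^{1/2}=\Big(1+\frac{|z|^2}{w(1-w)}\Big)^{1/2}\le e^{3|z|^2}.$$
Let $s_0$ be the center of one of the intervals. The function $W$ is affine in $s$, with slope at most $1/2$ in absolute value. Hence, for $|z|=\varrho$,
$$\sum_e|p_e(s_0+z)|\le e^{n\varrho^2}=e^k.$$
By Cauchy's formula, the absolute values of the Taylor coefficients of order $a$ at $s_0$ sum, over all patterns, to at most $e^k\varrho^{-a}$.

The interval has radius at most $\varrho/20$. On it, the terms of order greater than $k$ therefore have total absolute value at most $e^k\sum_{a>k}20^{-a}\le e^{-k}$. The other terms integrate to zero against $\psi'$. Since $\int|\psi'|\le1$, the total variation after all changes is at most $Mne^{-k}\le1/4$.

The maximum of two lower bounds is at least half their sum, which completes the proof. ∎

### A.5 Proof of Proposition 3

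**Upper bound.** Put $n=\lceil N^{1/\alpha}\rceil$, so that $N\le n^\alpha$. Apply Step 1 with this $n$ to the whole graph, using a single pilot. Split the remaining nodes into $\Theta(N/n)$ groups, make one run in each, then average and clip.

In the idealized model, the runs are independent given the pilot and share one orientation. By Lemma 4, the risk is at most $C(N^{-1}+n^{-\alpha})\le C/N$. The cost is $O(Nn)=O(N^{1+1/\alpha})$.

**Lower bound.** The term $1/N$ is Proposition 2(b) with $M=1$. For the other term, tile $[\frac14,\frac12]\times[0,\frac14]$ by $\Theta(b^{-2})$ squares of side $b$. Let $g_j$ be a smooth bump of height $cb^\alpha$ in square $j$, plus its three images under transposition and reflection. The $g_j$ have disjoint supports, and $\|g_j\|^2\asymp b^{2\alpha+2}$.

For a binary vector $\xi$, put $\omega_\xi=W+\sum_j\xi_jg_j$. For small $c$, and after enlarging $L_0$ if needed, these graphons lie in $\mathcal W$ and take values in $[\frac18,\frac78]$. They are invariant under reflection, so $d_R(f,\omega_\xi)=\|f-\omega_\xi\|$.

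Reveal all positions to the estimator. Let $\mathbb P_\xi$ be the law of what it sees, and let $\xi^j$ be $\xi$ with coordinate $j$ flipped. Each entry read falls in the support of at most one $g_j$. The chain rule for relative entropy therefore gives
$$\sum_j\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^j})\le Cqb^{2\alpha}.$$
By Pinsker's inequality, the average over $\xi$ and $j$ of the total variation between $\mathbb P_\xi$ and $\mathbb P_{\xi^j}$ is at most $C(qb^{2\alpha+2})^{1/2}$. This is at most $1/2$ for a suitable $b\asymp q^{-1/(2\alpha+2)}$.

Under a uniform prior on $\xi$, any decoder then gets at least a quarter of the coordinates wrong on average. Decode $\xi_j$ from $f$ by choosing the closer of $W$ and $W+g_j$ on the support of $g_j$. Each wrong coordinate contributes at least $\|g_j\|^2/4$ to the loss. The risk is thus at least $cb^{2\alpha}\asymp q^{-\alpha/(\alpha+1)}$. ∎

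### A.6 Proof of Proposition 4

Put $a=L\tau_0/\pi\le1/4$, and define
$$\omega_1(x,y)=\tfrac12+a\cos(\pi x/\tau_0)+a\cos(\pi y/\tau_0),\qquad \omega_2=1-\omega_1.$$
Both are $L$-Lipschitz in each variable. Let $\varphi$ exchange the intervals $[2j\tau_0,(2j+1)\tau_0)$ and $[(2j+1)\tau_0,(2j+2)\tau_0)$ by translation, for every $j$. This map preserves Lebesgue measure and moves points by $\tau_0$. It also satisfies $\omega_2(x,y)=\omega_1(\varphi(x),\varphi(y))$.

The graphs and the supplied ordering therefore have the same joint law under $(\omega_1,\hat\eta=\eta)$ and under $(\omega_2,\hat\eta=\varphi(\eta))$. Since $\|\omega_1-\omega_2\|^2=4a^2$, every estimator has risk at least $a^2=L^2\tau_0^2/\pi^2$ in one of the two cases. ∎
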